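\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\HD}{\mathrm{HD}}
\renewcommand{\epsilon}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\begin{document}

\title[White noise for $s$-concave densities]{White noise inside a depth region:\\
asymptotic equivalence for $s$-concave densities on $\RR^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

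\begin{abstract}
Draw $n$ observations from an unknown $s$-concave (for example, log-concave) density on $\RR^d$,
with no further assumption on its support, tails or smoothness. Keep the observations outside the
$k$th Tukey depth region and replace those inside by Gaussian white noise. For $-1/d<s<\infty$,
large $n$ and $(\log n)^2\le k\le c_0(d,s)\,n$, we show that the squared Le Cam distance between
the two experiments is, up to a power of $\log n$,
$$
\min\Big\{1,\ (n/k)^{\frac{d-1}{d+1}}\,k^{\frac{d-4}{d+4}}\Big\}.
$$
For $k=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, asymptotic equivalence therefore holds always
when $d=1$, exactly for $\alpha>1/2$ when $d=2$, exactly for $\alpha>7/9$ when $d=3$, and never
when $d\ge4$. For $s\le-1/d$ it fails in every dimension, for all $k\le n/10$. The proof starts
from a $d$-dimensional form of the Cs\"org\H{o}--R\'ev\'esz inequality.
\end{abstract}

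\maketitle
\tableofcontents

\section{Introduction: the Cs\"org\H{o}--R\'ev\'esz condition and white noise}

\citet{LW} showed that a shape constraint implies the main regularity condition of quantile
process theory; see also \citet{LMW}. Recall that a density $f$ on $\RR^d$ is {\sl $s$-concave}
\citep{Bor} if $\{f>0\}$ is convex and, on this set, $f^s$ is convex ($s<0$), $\log f$ is concave
($s=0$), or $f^s$ is concave ($s>0$). The class $\cP_{d,s}$ of all such densities grows as $s$
decreases.

\begin{theorem}[Laha and Wellner, 2017]\label{thm:LW}
If $f\in\cP_{1,s}$ with $s>-1$ has distribution function $F$, then almost everywhere on $\{0<F<1\}$
\begin{equation}\label{eq:CR}
\min\{F,1-F\}\,\frac{|f'|}{f^2}\le\frac1{1+s}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:CR} keeps $f$ within a constant factor over distances of order
$\min\{F,1-F\}/f$. \citet{CR} used a bound of this type to approximate the quantile process by a
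Brownian bridge, once a few extreme order statistics are set aside.

For inference one would like more: a Gaussian model that can replace the sample in every decision
problem. For experiments $\cE,\cF$ with the same parameter set, put
$$
\delta(\cE,\cF)=\sup\{r(\cE)-r(\cF)\},\qquad
\Delta(\cE,\cF)=\max\{\delta(\cE,\cF),\delta(\cF,\cE)\}\in[0,1].
$$
Here $r$ is the Bayes risk, and the supremum is over finitely supported priors, finite action
spaces and losses with values in $[0,1]$. By the randomization criterion \citep[Chapter~2]{LC},
$\delta(\cE,\cF)$ is also the least worst-case total variation error with which $\cF$ can be
simulated from $\cE$. Two sequences of experiments are {\sl asymptotically equivalent} if
$\Delta\to0$. Risks for bounded losses, including coverage probabilities, then transfer from one
to the other.

\citet{Nus} proved that a sample from a density $f$ on $[0,1]$ is asymptotically equivalent to
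$dY=2\sqrt{nf}\,dx+dW$, provided that $f$ is bounded away from zero and lies in a H\"older ball of
smoothness $\beta>1/2$. \citet{BCLZ} gave explicit maps. \citet{RS1} found the order of $\Delta$
for $1/2<\beta\le1$ and allowed small densities; they noted that several dimensions require other
techniques. \citet{RS2} showed that equivalence fails once the densities become too small.
For multivariate regression, see \citet{Rei}.

None of these theorems applies to $\cP_{d,s}$. Its members have unknown and possibly unbounded
support, and they may vanish or jump at the boundary.

\section{Questions and extensions: white noise inside a depth region}

Theorem~\ref{thm:LW} suggests three questions. The last two are in the spirit of the closing
problems of \citet{LW}, which concern higher dimensions and the range $s\le-1$.
\begin{description}
\item[Question A] Does $s$-concavity alone allow all but the extreme observations to be replaced
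by white noise?
\item[Question B] What takes the place of \eqref{eq:CR} on $\RR^d$, and how deep is the layer of
observations that must count as extreme?
\item[Question C] What happens when $s\le-1/d$?
\end{description}

Write $\mu=\mu_f$ for the law with density $f$. The counterpart of $\min\{F,1-F\}$ is Tukey's
half-space depth
$$
\HD(x)=\HD_f(x)=\inf\{\mu(H):\ H\ni x\text{ a closed half-space}\}.
$$
Let $X_1,\dots,X_n$ be i.i.d.\ with density $f$, and let $q_k(\theta)$ be the $k$th largest of the
numbers $\theta\cdot X_i$. The open $k$th depth region of the sample is
$$
D=\operatorname{int}\{x:\ \theta\cdot x\le q_k(\theta)\text{ for all unit vectors }\theta\}.
$$
Let $V$ be the set of observations outside $D$, and let $M=n-|V|$.

Every $x\in D$ has $\theta\cdot x<q_k(\theta)$ for all $\theta$. Hence
\begin{equation}\label{eq:stop}
\text{adding or deleting observations in $D$ changes neither $D$ nor $V$.}
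\end{equation}
In particular, $D=D(V)$ is a function of $V$. Moreover, $V$ equals $X_I=\{X_i:i\in I\}$ exactly
when $X_I$ avoids $D(X_I)$ and all other observations lie in $D(X_I)$. So the likelihood of $V$ is
proportional to $\mu(D)^M\prod_{x\in V}f(x)$. Given $V$, the other $M$ observations are i.i.d.\
with density $f1_D/\mu(D)$.

By {\sl white noise with intensity $\lambda$} on a set we mean the observation
$dY=2\sqrt\lambda\,dx+dW$ on that set, where $dW$ is standard Gaussian white noise.

\begin{definition}
In the experiment $\cE_n$ we observe $X_1,\dots,X_n$. In the experiment $\cG_{n,k}$ we observe
$V$ and then, if $D\neq\emptyset$, white noise on $D$ with intensity
$$
\lambda_f=Mf/\mu_f(D).
$$
Both have parameter set $\cP_{d,s}$, and $\Delta_{n,k}=\Delta(\cE_n,\cG_{n,k})$.
\end{definition}

Here are the answers. Define $R=R_{n,k}>0$ by
$$
R^2=(n/k)^{\frac{d-1}{d+1}}\,k^{\frac{d-4}{d+4}} .
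$$

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $-1/d<s<\infty$. There are positive constants $c_0,c,C,n_0$, depending only on $d$
and $s$, such that for $n\ge n_0$ and $(\log n)^2\le k\le c_0n$,
$$
c\min\{1,R\}\ \le\ \Delta_{n,k}\ \le\ C(\log n)^8R .
$$
In the same range $\Delta_{n,k}\ge1-CR^{-2}-C/n$, and $\EE|V|\le Cn(k/n)^{2/(d+1)}$ for every
$f\in\cP_{d,s}$.
\end{theorem}

Put $\alpha_d=(d-1)(d+4)/(6d)$. Since $R^2=(n^{\alpha_d}/k)^{6d/((d+1)(d+4))}$, we obtain a sharp
exponent.

\begin{corollary}
Let $-1/d<s<\infty$ and $k=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$. Then $\Delta_{n,k}\to0$ if
and only if $\alpha>\alpha_d$. If $\alpha<\alpha_d$, then $\Delta_{n,k}\to1$.
\end{corollary}

\begin{theorem}\label{thm:crit}
If $d\ge1$ and $s\le-1/d$, then $\min_{1\le k\le n/10}\Delta_{n,k}\to1$ as $n\to\infty$.
\end{theorem}

\begin{example}
The case $s=0$ of Theorem~\ref{thm:main} treats all log-concave densities at once, among them the
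uniform densities on all convex bodies. The case $s=-1/(d+r)$ also includes the multivariate $t$
densities with $r>0$ degrees of freedom.
\end{example}

\begin{example}
Let $s>-1/d$. On the line, $V$ consists of the $k$ smallest and the $k$ largest observations, and
a power of $\log n$ of them suffices. In the plane $R=n^{1/6}k^{-1/3}$, and it suffices to keep
$n^{2/3+o(1)}$ observations on average. In $\RR^3$ we have $R=n^{1/4}k^{-9/28}$, and
$n^{8/9+o(1)}$ suffice. For $d\ge4$ we always have $R\ge1$.
\end{example}

Section~\ref{sec:geom} covers the deep points by ellipsoids on which $f^s$ is affine up to
statistical error. Section~\ref{sec:cell} compares Poisson and Gaussian data on one ellipsoid.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the theorems.

From now on $c,C$ are positive constants depending only on $(d,s)$, and $\asymp$ means equality up
to such constants. We take $n$ large in terms of $(d,s)$, and put
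$$
L=\log n,\qquad \tau=L^2/\sqrt n .
$$
For a subset of $\RR^d$ other than $V$, $|\cdot|$ is its volume. The open ball of radius $r$ about
$0$ is $B_r$. For an ellipsoid $E$, $rE$ is its dilate about its center.

\section{$s$-concavity of $f$ implies a Cs\"org\H{o}--R\'ev\'esz inequality on $\RR^d$}
\label{sec:geom}

Because the classes are nested, we may assume for all upper bounds that $-1/d<s<0$. Take the
version of $f$ that vanishes off the interior of its support. Then $\varphi=f^s$ is convex with
values in $(0,\infty]$. The sets $K_t=\{f>t\}$, $t>0$, are open and convex with $t|K_t|\le1$, and
hence bounded. Let $T=\sup f$.

\subsection{Depth and local scale}
For a bounded open convex set $K$ and $x\in K$, let $S_K(x)=(K-x)\cap(x-K)$, so that $x+S_K(x)$ is
the Macbeath region at $x$. A {\sl cap} of $K$ is its intersection with a closed half-space. The
following facts are classical; see \citet{ELR} and \citet{BL}.

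\begin{lemma}\label{lem:mac}
(a) If $y\in x+\frac12S_K(x)$, then $\frac12S_K(x)\subset S_K(y)\subset2S_K(x)$.\\
(b) Some closed half-space $H$ with $x\in\partial H$ satisfies $K\cap H\subset x+dS_K(x)$.\\
(c) The union of the caps of $K$ of volume at most $v$ has volume at most
$Cv^{2/(d+1)}|K|^{(d-1)/(d+1)}$.
\end{lemma}

\begin{proof}
Part (c) is the bound on the wet part in \citet{BL}; it is trivial if $d=1$.

For (a), write $y=x+h/2$ with $h\in S_K(x)$. If $h'\in S_K(x)$, then $y\pm h'/2\in K$. If
$h'\in S_K(y)$, then $x\pm\frac23h'=\frac23(y\pm h')+\frac13(x-h)\in K$.

For (b), take $x=0$. Let $z$ be the centroid of the polar body $K^\circ$, so that
$z-K^\circ\subset d(K^\circ-z)$. Choose $H$ on which $z\cdot y\ge0$. For $p\in K^\circ$ write
$z-p=d(p'-z)$ with $p'\in K^\circ$. If $y\in K\cap H$, then
$-p\cdot y=d\,p'\cdot y-(d+1)z\cdot y<d$. Thus $-y\in dK$, and so $y\in dS_K(0)$.
\end{proof}

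\begin{lemma}\label{lem:level}
We have $T<\infty$ and $t|K_t|\le C(t/T)^{1+ds}$ for $0<t<T$. Also
$\mu\{\HD<u\}\le Cu^{2/(d+1)}$ for $u>0$.
\end{lemma}

\begin{proof}
Suppose $f(x_0)=T'>t$, and let $r=(T'/t)^s<1$. On $(1-r)x_0+rK_t$ we have $\varphi\le2(T')^s$.
Hence $2^{1/s}T'r^d|K_t|\le1$, that is, $t|K_t|\le2^{-1/s}(t/T')^{1+ds}$. Letting $T'\uparrow T$
proves the first two claims.

The last claim is clear for $d=1$, so let $d\ge2$. A point of $K_t$ with depth less than $u$ lies
in a cap of $K_t$ of volume at most $u/t$. By Lemma~\ref{lem:mac}(c),
$$
\mu\{\HD<u\}=\int_0^T|K_t\cap\{\HD<u\}|\,dt
\le Cu^{\frac2{d+1}}\int_0^T(t|K_t|)^{\frac{d-1}{d+1}}\frac{dt}t\le Cu^{\frac2{d+1}} .\qedhere
$$
\end{proof}

Let $\eta=1/(6d)$, $t_j=(1+\eta)^{j/s}T$ and $K^j=K_{t_j}$. If $f(x)>0$, let $j(x)\ge2$ be the
integer $j$ with $(1+\eta)^{j-2}\le\varphi(x)/T^s<(1+\eta)^{j-1}$, and set
$S(x)=S_{K^{j(x)}}(x)$.

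\begin{proposition}\label{prop:CR}
Let $-1/d<s<0$, $f\in\cP_{d,s}$ and $f(x)>0$. Then $\frac12\le\varphi/\varphi(x)\le2$ on $x+S(x)$,
and
$$
|S(x)|\asymp\HD(x)/f(x).
$$
\end{proposition}

For $d=1$ this is an integrated form of \eqref{eq:CR}. For uniform densities it is the comparison
between Macbeath regions and minimal caps in \citet{BL}.

\begin{proof}
Write $K=K^{j(x)}=\{\varphi<\kappa\varphi(x)\}$, where $\eta\le\kappa-1\le1/(2d)$. The bound
$\varphi\le2\varphi(x)$ holds on $x+S(x)\subset K$. For $h\in S(x)$, convexity gives
$$
\varphi(x+dh)\ge(d+1)\varphi(x)-d\varphi(x-h)\ge\varphi(x)/2 .
$$
This proves the first claim, and shows that $f\le Cf(x)$ on all of $x+dS(x)$. Every half-space
containing $x$ contains half of $x+S(x)$, so $\HD(x)\ge cf(x)|S(x)|$.

For the reverse bound take $H$ from Lemma~\ref{lem:mac}(b), and let $\rho(y)$ be the gauge of
$K-x$ at $y-x$. If $\rho(y)\ge1$, convexity along the ray from $x$ gives
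$\varphi(y)\ge(1+\eta\rho(y))\varphi(x)$. Since $|H\cap\{\rho<r\}|=r^d|K\cap H|$,
$$
\mu(H)\le Cf(x)|K\cap H|\Big(1+\int_1^\infty r^{d-1+1/s}dr\Big)\le Cf(x)|S(x)| .
$$
The integral converges precisely because $s>-1/d$.
\end{proof}

\subsection{Covering the deep points by ellipsoids}

\begin{lemma}\label{lem:cover}
Let $\Omega$ be bounded and open. For $x\in\Omega$ let $U(x)$ be an open symmetric convex set with
$x+U(x)\subset\Omega$. Assume that
\begin{equation}\label{eq:slow}
y\in x+U(x)\quad\text{implies}\quad\tfrac12U(x)\subset U(y)\subset2U(x).
\end{equation}
Let $Q\subset\Omega$ satisfy $\inf_Q|U|>0$, and let $0<a\le1$. Then there are finitely many
$x_i\in Q$ such that the sets $x_i+aU(x_i)$ cover $Q$ and the sets $x_i+\frac a5U(x_i)$ are disjoint.
\end{lemma}

\begin{proof}
Take a maximal disjoint family; it is finite by a volume count. For $x\in Q$, the set
$x+\frac a5U(x)$ shares a point $y$ with some $x_i+\frac a5U(x_i)$. Then
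$U(x)\subset2U(y)\subset4U(x_i)$, so $x\in x_i+aU(x_i)$.
\end{proof}

\begin{proposition}\label{prop:cover}
Let $-1/d<s<0$, $f\in\cP_{d,s}$ and $L^2\le k\le n$. The set $Q=\{\HD\ge k/(2n)\}$ is covered by
finitely many ellipsoids $E_i$, with centers $x_i$ and $\Lambda_i=nf(x_i)|E_i|$, such that:\\
(i) on $8E_i$ we have $\varphi\asymp\varphi(x_i)$ and
$|\varphi-\ell_i|\le C\Lambda_i^{-1/2}\varphi(x_i)$ for an affine function $\ell_i$;\\
(ii) $\sum_i1/\Lambda_i\le CLR^2$;\\
(iii) $\Lambda_i\le Cn$ and $|E_i|\ge n^{-C}|Q|$.
\end{proposition}

\begin{proof}
{\sl Step 1: blocks.} Let $m(x)=nf(x)|S(x)|$ and $Q_j=\{x\in Q:j(x)=j\}$. By
Proposition~\ref{prop:CR}, $m\ge ck$ on $Q$. Also $f\asymp t_j$ on $Q_j$. If $Q_j\ne\emptyset$, then
$ck\le nt_j|K^j|\le Cn(t_j/T)^{1+ds}$, so $j\le CL$. It follows that $f\ge n^{-C}T$ on $Q$, and
hence
\begin{equation}\label{eq:volQ}
|Q|\le n^C/T .
\end{equation}

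Apply Lemma~\ref{lem:cover} to $Q_j\subset K^j$ with $U=\frac12S_{K^j}$ and $a=1/(2\sqrt d)$. Call
the covering sets {\sl blocks}, and denote their centers by $z$. Consider the centers with
$m\le m(z)<2m$. Their disjoint sets each have volume at least $cm/(nt_j)$. By
Lemma~\ref{lem:mac}(a),(b), every point of these sets lies in a cap of $K^j$ of volume at most
$Cm/(nt_j)$. By Lemma~\ref{lem:mac}(c) and $t_j|K^j|\le1$, there are at most
$C(n/m)^{(d-1)/(d+1)}$ such centers. Now sum over $j$ and over dyadic $m\ge ck$. Since
$\frac{d-4}{d+4}<\frac{d-1}{d+1}$,
\begin{equation}\label{eq:blocks}
\sum_zm(z)^{\frac{d-4}{d+4}}\le CLR^2 .
\end{equation}

{\sl Step 2: ellipsoids within a block.} Fix $z$, and put $m=m(z)$ and $\beta=m^{2/(d+4)}\ge1$.
By John's theorem there are affine coordinates in which $z=0$ and
$B_3\subset S(z)\subset B_{3\sqrt d}$. The block then lies in $B_1$. For the rest of this step,
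volumes are measured in these coordinates. On $B_3$ define
$$
u(y)=\frac{\varphi(y)}{\varphi(0)}+|y|^2\in[0,11],\qquad
\Xi(\theta)=\log\int_{B_3}e^{\theta\cdot y-\beta u(y)}dy .
$$
The mean map $\nabla\Xi$ of this exponential family is a diffeomorphism from $\RR^d$ onto $B_3$.
Let $\theta(x)$ be its inverse. Let $p_x$ be the member of the family with mean $x$; it is
log-concave, with covariance $\Sigma(x)=(\nabla\theta(x))^{-1}$. Put
$U(x)=\Sigma(x)^{1/2}B_{1/9}$. We use three known results.
\begin{itemize}
\item A log-concave density with mean $0$ and identity covariance is positive on $B_{1/9}$, and
varies there by at most a factor depending on $d$ \citep[Theorem~5.14]{LV}. So
$x+U(x)\subset B_3$, and on this set $u$ is within $C/\beta$ of an affine function.
\item Centered log-concave random variables satisfy $|\EE X^3|\le2(\EE X^2)^{3/2}$ \citep{BE}.
Thus $\Xi$ is self-concordant. So is its Legendre transform, whose Hessian is $\Sigma^{-1}$. This
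gives $(1-r)^2\Sigma(x)\preceq\Sigma(y)\preceq(1-r)^{-2}\Sigma(x)$ whenever
$r=|\Sigma(x)^{-1/2}(y-x)|<1$ \citep[Theorems~2.4.1 and~2.1.1]{NN}. Hence \eqref{eq:slow} holds.
\item Since $p_x(y)e^{\beta|y|^2}$ is log-concave, $\Sigma(x)\preceq I/(2\beta)$ \citep{BrL}. So
$U(x)\subset B_{\beta^{-1/2}}$. Therefore $|y|^2$, and hence also $\varphi/\varphi(0)$, is within
$C/\beta$ of an affine function on $x+U(x)$.
\end{itemize}

Next we integrate the Jacobian of the mean map, a device used by \citet{Kla}. Let $x\in B_2$ and
$\theta=\theta(x)\ne0$. By convexity, $\Xi(\theta)-\theta\cdot x\le\Xi(0)\le C$. Restricting the
integral to the ball of radius $1/4$ about $x+\frac34\theta/|\theta|$ gives
$\Xi(\theta)-\theta\cdot x\ge|\theta|/2-11\beta-C$. Hence $|\theta(x)|\le C\beta$ on $B_2$, and
\begin{equation}\label{eq:jac}
\int_{B_2}\frac{dx}{|U(x)|^2}=C\int_{B_2}\det\nabla\theta(x)\,dx=C|\theta(B_2)|\le C\beta^d .
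\end{equation}

Apply Lemma~\ref{lem:cover} to $B_1\subset B_3$ with $a=1/8$, and let $E_i=x_i+\frac18U(x_i)$. Then
$\Lambda_i\asymp m|U(x_i)|\le Cm\beta^{-d/2}=C\beta^2$, which gives (i). The disjoint sets
$x_i+\frac1{40}U(x_i)$ lie in $B_2$, and $|U|\asymp|U(x_i)|$ on them. So \eqref{eq:jac} yields
$$
\sum_i1/\Lambda_i\le C\beta^d/m=Cm^{\frac{d-4}{d+4}} .
$$

{\sl Step 3.} Collect the ellipsoids of all blocks. Then (ii) follows from \eqref{eq:blocks}. By
(i), $\Lambda_i\asymp n\mu(E_i)\le n$. By (ii), $\Lambda_i\ge n^{-C}$. In the original coordinates
$|E_i|\ge\Lambda_i/(nT)$, so \eqref{eq:volQ} completes the proof of (iii).
\end{proof}

\section{Poisson and Gaussian likelihoods on one ellipsoid}\label{sec:cell}

The following coupling is proved in the Appendix. It controls every linear functional with a
constant that does not depend on the dimension $p$. Bounds for the Euclidean norm, such as those
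of \citet{EMZ}, grow with $p$ and would not suffice here.

\begin{proposition}\label{prop:couple}
Let $N$ be a Poisson process whose intensity measure $\nu$ has total mass at most $\Lambda$, and
let $\phi$ be a measurable map into the unit ball of $\RR^p$. Put $\xi=\int\phi\,d(N-\nu)$ and
$\Sigma=\int\phi\phi^\top d\nu$. There is a coupling of $\xi$ with $Z\sim N(0,\Sigma)$ such that
$$
\|u\cdot(\xi-Z)\|_2\le\tfrac12\big(5+\log(3+2\Lambda)\big)|u|\qquad\text{for all }u\in\RR^p .
$$
\end{proposition}

\begin{lemma}\label{lem:cell}
Let $d\le3$ and $|t-1|\le\tau$. Let $E$ be an ellipsoid with center $x_0$, let $I\subset E$ be
measurable, and let $\ell$ be affine and positive on $2E$. Put $\Lambda=|E|\ell(x_0)^{1/s}$, and
suppose that
$$
\Lambda\le n,\qquad\omega\le1/L,\qquad\Lambda\omega^2\le1/L^2 .
$$
Consider all $\lambda$ such that, on $2E$, $\lambda^s$ is convex and $|\lambda^s/\ell-1|\le\omega$.
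Let $a_\lambda$ be the log-likelihood ratio of $\lambda$ against $\ell^{1/s}$ for a Poisson process
with intensity $t\lambda$ on $I$. Let $b_\lambda$ be the same for white noise with intensity
$\lambda$ on $I$. The two observations can be coupled, under the parameter $\ell^{1/s}$, so that
for all these $\lambda$
$$
\EE\big(e^{a_\lambda/2}-e^{b_\lambda/2}\big)^2\le C(L^4\omega^2+\tau^2).
$$
\end{lemma}

\begin{proof}
Let $d\nu=\ell^{1/s}1_I\,dx$, $g=\log(\lambda/\ell^{1/s})$ and $h=2(e^{g/2}-1)$. With $N$ Poisson
of intensity $t\nu$ and $\WW$ the isonormal process on $L^2(\nu)$,
$$
a=\int g\,d(N-t\nu)-t\int(e^g-1-g)\,d\nu,\qquad b=\WW(h)-\tfrac12\int h^2d\nu .
$$
Choose affine coordinates with $E=B_1$. Since $\ell>0$ on $B_2$, we have
$\frac14\le\ell/\ell(0)\le2$ on $B_{3/2}$. So $\nu$ now has density at most $C\Lambda$.

Fix a smooth function $\chi$ equal to $1$ on $B_1$ and supported in $B_{3/2}$. Put
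$G=\chi\cdot(\lambda^s-\ell)/(s\ell)$, so that $g=G+O(\omega^2)$ on $B_1$. The function
$(\lambda^s-\ell)/\ell(0)$ is convex and bounded by $2\omega$ on $B_2$. On $B_{3/2}$, therefore,
its gradient and the total mass of its Hessian are at most $C\omega$. Thus $\nabla G$ has supremum
norm and total variation at most $C\omega$, and
$$
\int|\nabla G(x+y)-\nabla G(x)|^2dx\le C\omega^2|y| .
$$
Expand $G=\sum_jG_je_j$ in the real trigonometric basis of $[-\pi,\pi]^d$, indexed by frequencies
$j\in\mathbb Z^d$. Taking $y$ of length $1/r$ along each axis, Parseval's identity gives
\begin{equation}\label{eq:fourier}
\sum_{r\le|j|<2r}G_j^2\le C\omega^2r^{-3},\qquad r\ge1 .
\end{equation}
Since $d\le3$, we have $\sum_{|j|\le n}(1+|j|)^{-3}\le CL$. Hence
$\phi=cL^{-1/2}\big((1+|j|)^{-3/2}e_j\big)_{|j|\le n}$ satisfies $|\phi|\le1$. By
\eqref{eq:fourier} we can write $g=u\cdot\phi+\rho$ on $B_1$, where
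$$
|u|\le CL\omega,\qquad\int\rho^2d\nu\le C\Lambda(\omega^4+\omega^2n^{-3})\le C\omega^2 .
$$

Apply Proposition~\ref{prop:couple} to $t\nu$ and $\phi$. Extend the result to a coupling of $N$
and $\WW$ with $Z=\sqrt t\,\WW(\phi)$. This coupling does not depend on $\lambda$, and
$$
\Big\|\int g\,d(N-t\nu)-\sqrt t\,\WW(g)\Big\|_2\le CL^2\omega .
$$
Also $\|\WW(\sqrt t\,g-h)\|_2\le C\sqrt\Lambda\,\omega(\tau+\omega)$, and the deterministic terms
of $a$ and $b$ differ by at most $C\Lambda\omega^2(\tau+\omega)$. So
$\|a-b\|_2\le C(L^2\omega+\tau)$. Finally,
$$
(e^{a/2}-e^{b/2})^2\le(a-b)^2+e^a1\{a>1\}+e^b1\{b>1\}.
$$
As $|Lg|\le C$, both $\EE e^{La}$ and $\EE e^{Lb}$ are at most $\exp(CL^2\Lambda\omega^2)\le C$.
The last two terms therefore have expectation at most $Ce^{-L}\le C\tau^2$.
\end{proof}

\section{The upper bound in Theorem~\ref{thm:main}}\label{sec:upper}

\subsection{Two preliminary lemmas}
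The first lemma records two standard tools.

\begin{lemma}\label{lem:lecam}
(a) Suppose two experiments share a first observation $O$. For each parameter $f$ let $\Omega_f$
be an event with $P_f(O\notin\Omega_f)\le\epsilon_1$. Suppose that for every value $o$ the
conditional experiments, restricted to $\{f:o\in\Omega_f\}$, are at distance at most $\epsilon_2$.
Then $\Delta\le\epsilon_1+\epsilon_2$.

(b) Suppose two experiments are finite products of independent components. Suppose the
log-likelihood ratios $a_{i,f}$ and $b_{i,f}$ of their $i$th components, with respect to dominating
laws, are coupled under those laws. Then
$\Delta^2\le4\sup_f\sum_i\EE(e^{a_{i,f}/2}-e^{b_{i,f}/2})^2$.
\end{lemma}

\begin{proof}
(a) Condition on $O=o$. The conditional Bayes risks differ by at most $\epsilon_2$ plus the
posterior probability of $\{f:o\notin\Omega_f\}$. Now integrate.

(b) For a prior $\pi$, a loss $w$ and likelihood ratios $e^{a_f}$, the Bayes risk is
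$\EE\min_x\sum_f\pi_fw(f,x)e^{a_f}$. Hence
$\Delta\le\sup_f\EE|e^{a_f}-e^{b_f}|\le2\sup_f\|e^{a_f/2}-e^{b_f/2}\|_2$. Take the product of the
couplings, and use $1-\prod_i(1-x_i)\le\sum_ix_i$ for the affinities $1-x_i$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $f\in\cP_{d,s}$ for any real $s$, and let $1\le k\le n/2$. With probability at least $1-3/n$,
\begin{gather}
\big|\sqrt{\#\{i:X_i\in A\}}-\sqrt{n\mu(A)}\big|\le C\sqrt L
\quad\text{for all half-spaces and ellipsoids }A,\label{eq:VC}\\
|M-n\mu(D)|\le CL\sqrt n .\label{eq:M}
\end{gather}
If $s>-1/d$ and $L^2\le k\le c_0n$, these bounds imply
\begin{equation}\label{eq:good}
\begin{gathered}
\operatorname{int}\{\HD\ge2k/n\}\subset D\subset\{\HD\ge k/(2n)\},\\
\mu(D)\ge1/2,\qquad|M/(n\mu(D))-1|\le\tau .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
The relative deviation inequalities of Vapnik and Chervonenkis give \eqref{eq:VC}, with probability
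$1-1/n$, for any class of sets whose VC dimension is bounded in terms of $d$
\citep[Theorem~5.1]{BBL}.

For \eqref{eq:M} we adapt an identity of \citet{Buc} for convex hulls. Fix $k$, indicate the sample
size by a subscript, and write $(x)_r=x(x-1)\cdots(x-r+1)$. By \eqref{eq:stop}, for $l\ge k$ the
points $X_{l+1},\dots,X_{l+r}$ all lie in $D_l$ if and only if they all lie in $D_{l+r}$, and then
$V_l=V_{l+r}$. By exchangeability, for $h\ge0$,
$$
\EE\big[h(V_l)\mu(D_l)^r\big]=\EE\big[h(V_{l+r})\,(M_{l+r})_r/(l+r)_r\big].
$$
First take $l=n$ and $h=(n+r)_r/(n+r-|V|)_r$ on $\{|V|\le n\}$. Then take $l=n-r$ and
$h=\mu(D)^{-r}$ on $\{D\neq\emptyset\}$. In both cases let $h=0$ elsewhere. We obtain
$$
\EE\Big(\frac{n\mu(D)}{M+r}\Big)^r\le1,\qquad
\EE\Big[\Big(\frac{(M-r)_+}{n\mu(D)}\Big)^r;\,D\ne\emptyset\Big]\le1 .
$$
Markov's inequality with $r=\lceil\sqrt n\,\rceil$ gives \eqref{eq:M} with probability $1-2/n$.

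The set $D$ is the interior of the set of $x$ such that every closed half-space containing $x$
contains at least $k$ observations. So the inclusions in \eqref{eq:good} follow from \eqref{eq:VC}
and $k\ge L^2$. The set $\{\HD\ge2k/n\}$ is convex and has a null boundary. Thus
Lemma~\ref{lem:level} gives $\mu(D)\ge1/2$ when $c_0$ is small, and \eqref{eq:M} gives the last
claim.
\end{proof}

The first inclusion in \eqref{eq:good} and Lemma~\ref{lem:level} also prove the bound on $\EE|V|$
in Theorem~\ref{thm:main}.

\subsection{Proof of the upper bound}
We may assume that $L^8R\le1$, which forces $d\le3$. Since $R\ge n^{-3/10}$, errors of order $1/n$
are harmless.

{\sl Step 1: Poissonization.} In the experiment $\cN_t$ we observe $V$ and then a Poisson process on
$D$ with intensity $t\lambda_f$. This process consists of a Poisson$(tM)$ number of i.i.d.\ points
with density $f1_D/\mu(D)$. Under \eqref{eq:good} we have $M\ge n/3$. Discarding points therefore
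shows that
$$
\delta(\cE_n,\cN_{1-\tau})+\delta(\cN_{1+\tau},\cE_n)\le C/n+2e^{-cn\tau^2}\le C/n ;
$$
compare \citet{LZ}. It remains to bound $\Delta(\cN_t,\cG_{n,k})$ for $t=1\pm\tau$.

{\sl Step 2: splitting.} As in \citet{Nus}, we exchange half of the data at a time. By sufficiency,
given $V$, the Poisson process is equivalent to two independent ones with intensity $t\lambda_f/2$.
Likewise the white noise is equivalent to two independent ones with intensity $\lambda_f/2$. Insert
the intermediate experiment that has one half of each kind.

In each of the two resulting comparisons, the experiments share $V$ and one half, which we call the
{\sl pilot}. The pilot is either a Poisson process $N$ or a white noise $Y$. The other half is
Poisson in one experiment and Gaussian in the other. We apply Lemma~\ref{lem:lecam}(a), with $O$
consisting of $V$ and the pilot.

{\sl Step 3: the events $\Omega_f$.} Let $C_1$ exceed by one the exponent in
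Proposition~\ref{prop:cover}(iii). There is a family $\mathcal A$ of at most $n^C$ simplices in
$D$, depending only on $D$, with the following property: every ellipsoid $A\subset D$ with
$|A|\ge n^{-C_1}|D|$ contains a member of $\mathcal A$ of volume at least $c|A|$. Indeed, use
coordinates with $B_1\subset D\subset B_d$, and take the simplices in $D$ with vertices in
$n^{-C_1-1}\mathbb Z^d$. The semi-axes of $A$ are at least $cn^{-C_1}$, so it suffices to round the
vertices of a largest simplex inscribed in $\frac12A$.

Let $\Omega_f$ be the event that \eqref{eq:good} holds for $f$, that \eqref{eq:VC} holds for all
ellipsoids disjoint from $D$, and that for all $A\in\mathcal A$
$$
\Big|\sqrt{N(A)}-\Big(\frac t2\int_A\lambda_f\Big)^{1/2}\Big|\le L,
\qquad\text{respectively}\qquad
\Big|Y(A)-\int_A\sqrt{2\lambda_f}\Big|\le L|A|^{1/2}.
$$
This event depends only on $O$. Given $V$, each displayed inequality fails with probability at most
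$2e^{-L^2/2}$. So $P_f(O\notin\Omega_f)\le C/n$.

{\sl Step 4: all compatible densities are flat on the same ellipsoids.} Fix a value $o$ for which
$\Theta=\{f:o\in\Omega_f\}$ is not empty, and pick $f_0\in\Theta$. Apply
Proposition~\ref{prop:cover} to $f_0$. By \eqref{eq:good}, the ellipsoids cover $D$. Let $E$ be one
of them, with center $x_0$ and parameter $\Lambda$, and put $\omega_0=L^2\Lambda^{-1/2}$. By (ii)
and (iii),
$$
\tau\le C\omega_0,\qquad\omega_0\le CL^{5/2}R\le CL^{-5}.
$$
Write $\lambda_0=\lambda_{f_0}$, viewed as a function on all of $\RR^d$. By (i), there is an affine
$\ell$ such that on $8E$
$$
\lambda_0\asymp\Lambda/|E|,\qquad\ell\asymp\ell(x_0)>0,\qquad|\lambda_0^s/\ell-1|\le C\omega_0 .
$$
We claim that
\begin{equation}\label{eq:flat}
|\lambda_f^s/\ell-1|\le C\omega_0\quad\text{on $3E$, for every }f\in\Theta .
\end{equation}

Measure distances so that $E=B_1$. Every unit ball in $B_8$ contains a ball $A$ of radius $1/4$
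that is either inside $D$ or disjoint from $D$. Indeed, either the concentric ball of radius $1/2$
lies in $D$, or one of its points can be separated from $D$ by a hyperplane.

If $A$ is disjoint from $D$, then \eqref{eq:VC} and \eqref{eq:good}, applied to both $f$ and $f_0$,
give $\int_A\lambda_f/\int_A\lambda_0=1+O(\omega_0)$. If $A\subset D$, then by (iii) it contains
some $A'\in\mathcal A$ with $|A'|\ge c|E|$. The pilot inequalities then give the same estimate for
$\int_{A'}\lambda_f/\int_{A'}\lambda_0$ or for
$\int_{A'}\sqrt{\lambda_f}/\int_{A'}\sqrt{\lambda_0}$. In all cases $A$ contains a point where
$\lambda_f/\lambda_0\ge1-C\omega_0$ and a point where $\lambda_f/\lambda_0\le1+C\omega_0$.

Consider the convex function $h=(\lambda_f^s-\ell)/\ell(x_0)$, which may take the value $+\infty$.
We have shown that, for some $\omega_1\le C\omega_0$, every unit ball in $B_8$ meets both
$\{h\le\omega_1\}$ and $\{h\ge-\omega_1\}$. The first set is convex, so by separation it contains
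$B_6$. Choose $y\in B_1$ with $h(y)\ge-\omega_1$. For $x\in B_3$,
$$
h(x)\ge2h(y)-h(2y-x)\ge-3\omega_1 .
$$
This proves \eqref{eq:flat}.

{\sl Step 5: conclusion.} Let $\omega=C\omega_0$ be the bound in \eqref{eq:flat}, and let
$r^d=cL^{-6}$. Cover each $E$ by at most $CL^6$ translates $E'$ of $rE$ with centers in $E$. Then
$2E'\subset3E$. If $c$ is small, Lemma~\ref{lem:cell} applies on every $E'$ to the intensities
$\lambda_f/2$, $f\in\Theta$, with the affine function $2^{-s}\ell$.

Partition $D$ into measurable sets, one inside each $E'$. In both conditional experiments the data
on these sets are independent. By Lemma~\ref{lem:lecam}(b), the squared distance between the
conditional experiments over $\Theta$ is at most
$$
C\sum_iL^6\cdot L^4\cdot\frac{L^4}{\Lambda_i}\le CL^{15}R^2 .
$$
Lemma~\ref{lem:lecam}(a) completes the proof. \hfill$\Box$

\section{The lower bounds, and the case $s\le-1/d$}\label{sec:lower}

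We compare Bayes risks for many simultaneous tests. This method is due to \citet{BZ}, and the use
of unequal prior weights to obtain sharp rates is due to \citet{RS1}. The new point is where the
tests are placed.

\subsection{Many small tests}
Fix a smooth $\psi$, compactly supported in an open unit cube of some dimension, with $\int\psi=0$,
$\int\psi^2=1$ and $\int\psi^3>0$. On this cube, test the intensity $a\epsilon^{-2}$ against
$a\epsilon^{-2}(1+\epsilon\psi)$, with prior weights $1/3$ and $2/3$. Let $r_P(\epsilon,a)$ and
$r_G(\epsilon,a)$ be the Bayes error probabilities for a Poisson process and for white noise. The
next lemma is proved in the Appendix.

\begin{lemma}\label{lem:skew}
There are $b,\epsilon_0>0$, depending only on $\psi$, such that for $0<\epsilon\le\epsilon_0$ and
$|a-1|,|a'-1|\le\epsilon_0\epsilon$,
$$
b\le r_G(\epsilon,a')\le r_P(\epsilon,a)-b\epsilon .
$$
\end{lemma}

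\begin{lemma}\label{lem:many}
Let $\tau/\epsilon_0\le\epsilon\le\epsilon_0$. Suppose that $\cP_{d,s}$ contains the densities
$$
f_\theta=f_0\Big(1+\epsilon\sum_{j\le J}\theta_j\psi_j\Big),\qquad\theta\in\{0,1\}^J,
$$
with laws $\mu_\theta$. Here $\psi_j$ vanishes outside $I_j$, the sets $I_j$ are disjoint,
$n\mu_0(I_j)=\epsilon^{-2}$, and the law of $\psi_j$ under $\mu_0(\cdot\mid I_j)$ is that of $\psi$
on the cube. Suppose that under each $f_\theta$, with probability at least $1-3/n$,
\begin{equation}\label{eq:event}
\textstyle\bigcup_jI_j\subset D,\qquad|M/(n\mu_\theta(D))-1|\le\tau .
\end{equation}
Then $\Delta_{n,k}\ge c\min\{1,\epsilon\sqrt J\}$ and $\Delta_{n,k}\ge1-C/(\epsilon^2J)-C/n$.
\end{lemma}

\begin{proof}
Let the $\theta_j$ be independent with $P(\theta_j=1)=2/3$. The task is to guess $\theta$. The loss
is $1$ if more than $q$ coordinates are wrong, and $0$ otherwise.

Up to an error $1/n$, the sample can be simulated from a Poisson process with intensity
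$(1+\tau)nf_\theta$. Given that process the $\theta_j$ are independent, so the coordinatewise Bayes
tests minimize the number of errors stochastically. With $r=r_P(\epsilon,1+\tau)\le1/3$, the Bayes
risk in $\cE_n$ is thus at least $P(\mathrm{Bin}(J,r)>q)-1/n$.

When $\bigcup_jI_j\subset D$, neither $\mu_\theta(D)$ nor the likelihood of $V$ depends on
$\theta$. So on the event \eqref{eq:event}, $\theta$ keeps its prior law given $V$, and
$a'=M/(n\mu_\theta(D))$ is known. In $\cG_{n,k}$ the coordinatewise tests then make
$\mathrm{Bin}(J,r_G(\epsilon,a'))$ errors. By Lemma~\ref{lem:skew},
$$
\Delta_{n,k}\ge P(\mathrm{Bin}(J,r)>q)-P(\mathrm{Bin}(J,r-b\epsilon)>q)-4/n .
$$
The second claim follows from Chebyshev's inequality with $q=J(r-b\epsilon/2)$. For the first, take
$q=\lfloor Jr\rfloor$. By Stirling's formula,
$$
\frac d{dx}P(\mathrm{Bin}(J,x)>q)=J\,P(\mathrm{Bin}(J-1,x)=q)\ge c\sqrt J
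$$
for $0\le r-x\le b\min\{\epsilon,J^{-1/2}\}$. Integrate, and absorb $4/n$ using $\epsilon\ge\tau$.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}
By nesting we may assume that $s\ge1$. We put the tests in a thin layer along a curved boundary.
Such boundaries also drive the minimax lower bounds of \citet{KS}.

Write $x=(z,x_d)$ with $z\in\RR^{d-1}$; the variable $z$ is absent if $d=1$. Let
$\varrho=(C_2k/n)^{2/(d+1)}$, where $C_2$ is chosen below and $c_0\le1/C_2$. Define
$$
K=\{|z|^2<x_d<5\},\qquad\zeta=z/\sqrt\varrho,\qquad y=(x_d-|z|^2)/\varrho,
$$
and let $f_0$ be proportional to $(1-e^{-y})^{1/s}1_K$. Its normalizing constant is $\asymp1$.

Along a straight line in $x$, the second derivative of a function $G(\zeta,y)$ is
$$
(\dot\zeta,\dot y)^\top\nabla^2G\,(\dot\zeta,\dot y)-2\,\partial_yG\,|\dot\zeta|^2 .
$$
For $G=1-e^{-y}$ this equals $-e^{-y}(\dot y^2+2|\dot\zeta|^2)$. So $f_0^s$ is concave on $K$.
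Concavity survives any perturbation of $G$ that is supported in the layer
$\Omega=\{|z|<1,\ 1<y<2\}$ and has $C^2$ norm at most $c$ in the variables $(\zeta,y)$.

Put $v=\int_1^y(1-e^{-r})^{1/s}dr$. In the variables $(\zeta,v)$, the measure $n\mu_0$ has a
constant density $m\asymp n\varrho^{(d+1)/2}$ on $\Omega$, and $\Omega$ is a cylinder of radius
$\varrho^{-1/2}$ and fixed height. Let $w=C_3m^{-1/(d+4)}$ and $\epsilon=(mw^d)^{-1/2}$. Pack the
cylinder with $J\asymp w^{-d}\varrho^{-(d-1)/2}$ open cubes $I_j$ of side $w$, and let $\psi_j$ be
$\psi$ rescaled to $I_j$. The resulting perturbations of $G$ have $C^2$ norm at most
$C\epsilon w^{-2}=CC_3^{-(d+4)/2}$. So all the $f_\theta$ are $s$-concave if $C_3$ is large.

It remains to check that $\Omega$ is deep. For $x\in\Omega$, the set of points $x'$ with
$$
|z'-z|<\sqrt\varrho/2,\qquad|x_d'-x_d-2z\cdot(z'-z)|<\varrho/4
$$
is symmetric about $x$ and lies in $K\cap\{y>1/2\}$. On it every $f_\theta\ge c$. Hence
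$\HD_{f_\theta}(x)\ge c\varrho^{(d+1)/2}$, which is at least $2k/n$ if $C_2$ is large.
Lemma~\ref{lem:sample} now gives \eqref{eq:event}.

With $C_2$ and $C_3$ fixed, we have $m\asymp k$ and $\epsilon\asymp k^{-2/(d+4)}$. For large $n$,
therefore, $w$ is small and $\tau/\epsilon_0\le\epsilon\le\epsilon_0$. Finally,
$$
\epsilon^2J\asymp m^{-1}w^{-2d}\varrho^{-(d-1)/2}\asymp R^2 ,
$$
and Lemma~\ref{lem:many} gives both lower bounds. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:crit}}
It suffices to treat $s=-1/d$. This time the tests lie at the center of the distribution. Let
$\rho=\max\{|x|,e\}$ and $v=\log\log\rho$. Take $\epsilon=1/L$, $J=\lfloor n/(2L^2)\rfloor$, and
$\psi$ on $(0,1)$. Put
$$
\Psi_\theta(v)=\sum_{j\le J}\theta_j\psi(v/L^2-j+1),\qquad
f_\theta(x)=\frac{1+\epsilon\Psi_\theta(v)}{nd|B_1|\,\rho^d\log\rho}\,1\{v<n-1/d\}.
$$
Under $n\mu_0$, the variable $v$ has an atom of mass $1/d$ at $0$ and density $1$ on $(0,n-1/d)$.
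So these are probability densities of the form required in Lemma~\ref{lem:many}, with
$I_j=\{j-1<v/L^2<j\}$.

On its support, $f_\theta^{-1/d}$ is a multiple of $\rho\,G(v)$, where
$G=e^{v/d}(1+\epsilon\Psi_\theta)^{-1/d}$. For small $\epsilon$ we have $G',G''>0$. The derivative
of $\rho G$ with respect to $\rho$ is $G+e^{-v}G'>0$. The derivative of this with respect to $v$ is
$(1-e^{-v})G'+e^{-v}G''>0$. Thus $\rho G$ is an increasing convex function of $\rho$, and
$f_\theta\in\cP_{d,-1/d}$.

The sets $I_j$ lie in the ball of radius $r=\exp(e^{n/2})$ and have total mass $1/2-o(1)$. The
radially symmetric law $\mu_\theta$ also gives mass $1/2-o(1)$ to $\{|x|>r^2\}$. So every
half-space that meets $B_r$ has mass at least $1/4-o(1)$. Under \eqref{eq:VC} it contains at least
$n/10\ge k$ observations. Hence $B_r\subset D$ and $\mu_\theta(D)\ge1/3$, and \eqref{eq:M} yields
\eqref{eq:event}. Since $\epsilon^2J\to\infty$, Lemma~\ref{lem:many} completes the proof.
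\hfill$\Box$

\section{Questions and further problems}

\begin{question}
{\sl Can the logarithms be removed?} Theorem~\ref{thm:main} determines the exponents but leaves a
gap of $(\log n)^8$. For $d=3$ the regularity \eqref{eq:fourier} of convex functions is exactly
borderline for our coupling, so some logarithm may be needed there.
\end{question}

\begin{question}
{\sl Is half-space depth the most economical way to select the extremes?} Our lower bound concerns
depth regions. We have not shown that every other rule must keep about $n^{2/3}$ observations in
$\RR^2$, or about $n^{8/9}$ in $\RR^3$.
\end{question}

\begin{question}
{\sl Can multimodal densities be included when $d=2,3$?} The bi-$s^*$-concave classes of \citet{LW}
satisfy \eqref{eq:CR} without being unimodal. Our proof uses the convexity of $f^s$ beyond
Proposition~\ref{prop:CR}, and it would be useful to know how much of it is needed.
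\end{question}

\section{Appendix: proofs of Proposition~\ref{prop:couple} and Lemma~\ref{lem:skew}}

\begin{proof}[Proof of Proposition~\ref{prop:couple}]
We transport along an Ornstein--Uhlenbeck flow, following \citet{OV}, and estimate the velocity in
the manner of \citet{Bon}. The dimension drops out because each direction is run at its own speed.

Define the commuting matrices
$$
\sigma=(I+\Sigma)^{1/2},\qquad A=A_t=\exp(-t\sigma^{-1}),\qquad
\Gamma=\Gamma_t=\sigma^2-A^2\Sigma\succeq I .
$$
Let $G=G_t\sim N(0,\Gamma)$ be independent of $N$, and let $p_t$ be the density of $X=A\xi+G$.
This is the density at time $t$ of the diffusion $dX=-\sigma^{-1}X\,dt+(2\sigma)^{1/2}dB$ started
from $\xi+G_0$. Hence $\partial_tp_t+\operatorname{div}(p_tv_t)=0$, where
$v_t(x)=-\sigma^{-1}x-\sigma\nabla\log p_t(x)$. Since
$\nabla\log p_t(X)=-\EE[\Gamma^{-1}G\mid X]$,
\begin{equation}\label{eq:vel}
v_t(X)=-\sigma^{-1}A\;\EE\big[\xi-\Sigma A\Gamma^{-1}G\mid X\big].
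\end{equation}

Let $\zeta(x)=\phi(x)^\top A\Gamma^{-1}G$. This Gaussian process has covariance
$\gamma(x,y)=\phi(x)^\top A^2\Gamma^{-1}\phi(y)\in[-1,1]$, and
$\int\phi\,\zeta\,d\nu=\Sigma A\Gamma^{-1}G$. For bounded $h$, Mecke's formula followed by a shift
of $G$ gives
\begin{align*}
\EE[\xi\,h(X)]&=\int\phi(x)\,\EE[h(X+A\phi(x))-h(X)]\,\nu(dx)\\
&=\int\phi(x)\,\EE\big[h(X)\big(e^{\zeta(x)-\gamma(x,x)/2}-1\big)\big]\,\nu(dx).
\end{align*}
Put $\eta(x)=e^{\zeta(x)-\gamma(x,x)/2}-1-\zeta(x)$ and $w(x)=u^\top\sigma^{-1}A\phi(x)$. Then
\eqref{eq:vel} becomes $u\cdot v_t(X)=-\EE[\int w\eta\,d\nu\mid X]$. With $\gamma=\gamma(x,y)$ we
have $\EE\,\eta(x)\eta(y)=e^\gamma-1-\gamma\in[0,\gamma^2]$. By Jensen's inequality and
$2|w(x)w(y)|\le w(x)^2+w(y)^2$,
$$
\EE(u\cdot v_t(X))^2\le\int w^2d\nu\cdot\sup_x\int\gamma(x,y)^2\nu(dy)
\le|u|^2\,\|A^2\Gamma^{-1}\sigma\|^2 .
$$
The eigenvalues $a$ of $\sigma$ lie in $[1,\bar a]$, where $\bar a=\sqrt{1+\Lambda}$. The
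corresponding eigenvalues of $A^2\Gamma^{-1}\sigma$ are
$$
\frac a{1+a^2(e^{2t/a}-1)}\le\frac a{1+2at+2t^2}\le\frac{\bar a}{1+2\bar at+2t^2}.
$$
Splitting the integral at $t=\bar a$, we find
\begin{equation}\label{eq:length}
\int_0^\infty\|u\cdot v_t\|_{L^2(p_t)}\,dt\le\tfrac12\big(1+\log(3+2\Lambda)\big)|u| .
\end{equation}

The field $v_t$ is locally bounded and locally Lipschitz, locally uniformly in $t$, and it is
integrable by \eqref{eq:length}. For such a field the flow exists for all times from
$p_0$-almost every point, and carries $p_0$ to $p_t$ \citep[Proposition~8.1.8]{AGS}. Start the flow
at $\xi+G_0$. By \eqref{eq:length} it converges in $L^2$, and the limit has law $N(0,I+\Sigma)$. On
an enlarged space write this limit as $Z+G'$, with $Z\sim N(0,\Sigma)$ and $G'\sim N(0,I)$. By
Minkowski's inequality, $\|u\cdot(\xi+G_0-Z-G')\|_2$ is at most the right side of
\eqref{eq:length}. The terms $G_0$ and $G'$ each add $|u|$.
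\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:skew}]
It is enough to show that $r_G$ and $(r_P-r_G)/\epsilon$ have positive limits along every sequence
with $\epsilon\to0$ and $a,a'=1+o(\epsilon)$.

Write $z=\frac12+iy$, $\pi_0=\frac13$, $\pi_1=\frac23$ and $\kappa=\int\psi^3$. Let $H(z)$ be the
null expectation of the $z$th power of the likelihood ratio. The identity
$\frac1{2\pi}\int e^{iyl}(\frac14+y^2)^{-1}dy=e^{-|l|/2}$ shows that the Bayes error equals
\begin{equation}\label{eq:mellin}
\frac1{2\pi}\int_\RR\pi_0^{1-z}\pi_1^z\,\frac{H(z)}{z(1-z)}\,dy .
\end{equation}
In the two models $H=e^{\Psi_P}$ and $H=e^{\Psi_G}$, where
\begin{align*}
\Psi_P(z)&=a\epsilon^{-2}\int\big[(1+\epsilon\psi)^z-1-z\epsilon\psi\big],\\
\Psi_G(z)&=2a'\epsilon^{-2}z(z-1)\int\big(\sqrt{1+\epsilon\psi}-1\big)^2 .
\end{align*}
Both tend to $z(z-1)/2=-\frac18-\frac{y^2}2$. In particular, $r_G$ tends to the Bayes error for
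testing $N(0,1)$ against $N(1,1)$. Taylor's formula gives
$$
|\Psi_P-\Psi_G|\le C\epsilon|z|^3,\qquad
(\Psi_P-\Psi_G)/\epsilon\to\kappa\,z(z-1)(2z-1)/12 .
$$
Also $\operatorname{Re}\Psi_G\le-cy^2$, and
$$
\operatorname{Re}\Psi_P\le-c\,\epsilon^{-2}\int\big[1-\cos(y\log(1+\epsilon\psi))\big]
\le-c\min\{y^2,\epsilon^{-2}\}.
$$
For the last inequality, integrate over a small cube on which some partial derivative of $\psi$ is
bounded away from zero.

The range $|y|>1/\epsilon$ therefore contributes $O(e^{-c/\epsilon^2})$ to \eqref{eq:mellin}. On the
remaining range $|e^{\Psi_P}-e^{\Psi_G}|\le C\epsilon|z|^3e^{-cy^2}$. By dominated convergence, with
$l=\log2$,
$$
\frac{r_P-r_G}\epsilon\to-\frac{\kappa\sqrt{\pi_0\pi_1}}{12\pi}\int_\RR iy\,e^{iyl-1/8-y^2/2}dy
=\frac{\kappa\,l\sqrt{\pi_0\pi_1}}{6\sqrt{2\pi}}\,e^{-1/8-l^2/2}>0 .\qedhere
$$
\end{proof}

\end{document}
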